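# Randomized Momentum SVRG: Nonsmooth Convex Optimization below $1/\epsilon^2$ in Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an average of $N$ nonsmooth convex Lipschitz functions on $\mathbb R^d$, plus a known convex regularizer. We give a variance-reduced momentum method that reaches expected error $\epsilon$ with $O(N\log(1/\epsilon)+\sqrt d\,\epsilon^{-1}\log(d/\epsilon))$ component subgradients. It stores a constant number of vectors, at logarithmic precision, and spends $O(d)$ arithmetic operations per subgradient. To our knowledge the result is new even for $N=1$: with linear memory, the $1/\epsilon^2$ bound of the subgradient method had been improved only for $\epsilon\le d^{-\Omega(d)}$. We improve it, with optimal memory, once $1/\epsilon\gg\sqrt d\log d$. The proof bounds the energy that gradient noise adds to the momentum by the Shannon entropy of the algorithm's state.

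## 1 Introduction

We consider the regularized empirical risk minimization problem

$$\min_{x\in\mathbb R^d}\ P(x)=F(x)+R(x),\qquad F(x)=\frac1N\sum_{i=1}^N f_i(x). \tag{1}$$

Each $f_i$ is convex, $L$-Lipschitz and accessible through subgradients. Write $\rho=LD/\epsilon$, where $D$ bounds the initial distance to a minimizer and $\epsilon$ is the target error. On large instances, memory and work per iteration matter as much as the number of subgradients.

The stochastic subgradient method needs $O(\rho^2)$ queries, with linear memory and linear work per query. Cutting-plane methods need $\tilde O(Nd)$ component queries (Lee et al., 2015), and fewer when the components involve few coordinates (Dong et al., 2022). In general they store at least a $d\times d$ matrix.

Woodworth and Srebro (2019) asked how queries trade against memory. Marsden et al. (2022) showed that optimal query complexity requires superlinear memory. For feasibility problems with a separation oracle, Blanchard (2024) showed that nearly linear memory forces essentially $\rho^2$ queries, even for randomized algorithms, when $\log\rho\le d^{o(1)}$. The only improvement on $\rho^2$ with optimal memory that we know of is the recursive cutting-plane method of Blanchard et al. (2023). It applies when $\rho\ge d^{\Omega(d)}$.

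Smoothing gives a $1/\epsilon$ rate when more structure is available (Nesterov, 2005). With proximal oracles for the components, $\tilde O(N+\sqrt N\rho)$ calls suffice (Woodworth and Srebro, 2016; Allen-Zhu, 2017). Randomized smoothing needs only subgradients, and it reduces the number of iterations to $O(d^{1/4}\rho)$. Its query bound is still of order $\rho^2$ (Duchi et al., 2012).

Huang (2018) combined randomized smoothing with SVRG (Johnson and Zhang, 2013). Theorem 2.6 of that paper asserts geometric convergence over epochs and gradient complexity $O(Nm\log(1/\epsilon)+1/\epsilon)$, without storing past subgradients. Here $m$ is the number of smoothing samples, and the constants depend on $d$. That theorem does not hold as stated (see Section 2.3). We prove a guarantee of this form for a different algorithm, with no factor $m$ and with the smallest possible power of $d$.

Several ingredients are borrowed.

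- The momentum is that of Polyak (1964), and the growing epochs follow Allen-Zhu and Yuan (2016).
- Random step lengths appear in Even et al. (2021). Fu and Wibisono (2025) use Hamiltonian motion restarted at random times for smooth optimization.
- Velocity-dependent jump rates that preserve a Gibbs measure come from piecewise deterministic samplers (Bouchard-Côté et al., 2018). These have versions with control variates (Bierkens et al., 2019) and with small jumps (Monmarché et al., 2023).
- Our energy bound adapts the time-reversal proof of the second law of thermodynamics (Seifert, 2005).

Our analysis uses no mixing-time estimate.

### 1.1 Notations and Assumptions

The norm $\|\cdot\|$ is Euclidean, and $\tilde O$ hides logarithmic factors. A *geometric variable of mean $M$* takes the value $j\in\{0,1,\dots\}$ with probability $\frac1{M+1}(\frac M{M+1})^j$.

**Assumption 1.1.**

(i) Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz. A query $(i,x)$ returns an element of $\partial f_i(x)$, chosen by an arbitrary fixed rule.

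(ii) $R$ is proper, closed and convex. The function $P$ has a minimizer $x_*$ with $\|x_*-x^\phi\|\le D$. The point $x^\phi$ and the numbers $L$, $D$ and $\epsilon\le LD$ are given.

We access $R$ through its Lipschitz envelope

$$\bar R(x)=\min_y\{R(y)+2L\|x-y\|\}.$$

The minimum is attained, because optimality of $x_*$ gives $R(y)\ge R(x_*)-L\|y-x_*\|$. An *envelope step* returns $\bar R(x)$, a minimizer $y(x)$ and a fixed choice of subgradient of $\bar R$ at $x$. It takes the place of the usual proximal step and makes no query to the $f_i$. For the indicator of a convex set it is one projection. For $R=\lambda\|x\|^2$ the envelope is a Huber function. If $R$ is $2L$-Lipschitz, then $\bar R=R$.

As in Woodworth and Srebro (2019), *memory* is the number of bits carried from one query to the next. Fresh randomness is available at each step.

### 1.2 Our contributions

1. We solve (1) with $O(N\log(2\rho)+\sqrt d\,\rho\log(2d\rho))$ subgradients, each costing $O(d)$ arithmetic operations and one envelope step (Theorem 2.5). This improves on the stochastic subgradient method in both queries and arithmetic whenever $\rho^2$ exceeds $N+d$ by logarithmic factors.
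2. The algorithm runs on a lattice, and its analysis includes all rounding of the stored vectors. With constant success probability it needs $O(d\log(2Nd\rho))$ bits (Theorem 2.6).
3. For $N=1$, it follows that the subgradient method is not Pareto-optimal in queries and memory when $\rho\gg\sqrt d\log d$ (Corollary 2.7). This contrasts with Blanchard's result for feasibility problems.

Section 2 presents the algorithm and the results, Section 3 gives two applications, and Section 4 concludes. All proofs are in the supplementary material.

## 2 Main Results

### 2.1 Description of the Algorithm

We first remove the regularizer. The function $\bar R$ is convex and $2L$-Lipschitz, and

$$P(y(x))\le F(x)+\bar R(x)\le P(x). \tag{2}$$

Hence $x_*$ minimizes $F+\bar R$, with value $P(x_*)$. Define

$$h_i(x)=\frac{(f_i+\bar R)(x^\phi+Dx)}{3LD},\qquad h=\frac1N\sum_i h_i,\qquad u=\frac{x_*-x^\phi}{D}.$$

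Each $h_i$ is convex and $1$-Lipschitz, $u$ minimizes $h$, and $\|u\|\le1$. Let $g_i(x)\in\partial h_i(x)$ be the subgradient obtained from one query and one envelope step, and let $g=\frac1N\sum_i g_i$.

The method is a heavy-ball iteration driven by an SVRG estimator. For nonsmooth functions, the usual analysis of such an iteration loses energy accuracy at every step, and these losses add up to the $1/\epsilon^2$ rate. We apply each momentum update only with some probability, which is slightly larger when the momentum points uphill. The total gain in energy is then bounded in terms of the dimension, with only a logarithmic dependence on the number of steps.

The parameters are

$$\eta=\frac1{9\rho},\qquad M=\big\lceil(10^7d/\eta^2)^2\big\rceil,\qquad \ell=\ln M,\qquad \gamma=\frac{\eta}{10^6d\ell^2},$$

$$S=\lceil\log_{4/3}(1/\eta)\rceil,\qquad A_s=(4/3)^s,\qquad K_s=\sqrt{A_s/\gamma}.$$

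Since $A_S\le4/(3\eta)$ and $\ell^2\le\sqrt M$, we have $10^3\le K_s\le\sqrt M$ for $s\le S$. The update probability is set by

$$\kappa(t)=\frac1{18\ell}\ln\frac{1+M^2e^t}{M^2+e^t}.$$

This function is odd and increasing, and $|\kappa|<1/9$. Let $[\,\cdot\,]$ denote rounding to the nearest point of $M^{-2}\mathbb Z^d$, with a fixed rule for ties.

---

**Algorithm 1: Randomized Momentum SVRG**

Set $\tilde x_0=0$. For $s=1,\dots,S$:

1. Set $\tilde x=\tilde x_{s-1}$, $\ \hat g=\frac1N\sum_i[g_i(\tilde x)]$, $\ x=\tilde x$ and $w=0$.
2. Repeat, with fresh randomness:
   - (a) Draw a geometric variable $I$ of mean $M$, and set $x\leftarrow x+\gamma(I/M)\,w$.
   - (b) Draw $i$ uniformly from $\{1,\dots,N\}$. Set $G=\big[\hat g+\frac54\big([g_i(x)]-[g_i(\tilde x)]\big)\big]$ and $t=\langle w,G\rangle/800$.
   - (c) Do exactly one of the following.
     - With probability $1/K_s$, set $\tilde x_s=x$ and end the epoch.
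     - With probability $(1+\kappa(t))/2$, draw a geometric variable $J$ of mean $M$ and set $w\leftarrow w-(J/M)\,G$.
     - With the remaining probability, do nothing.

Output $y_S$, where $y_s=y(x^\phi+D\tilde x_s)$.

---

The state $(x,w)$ stays in the lattice $\mathcal L=\gamma M^{-4}\mathbb Z^d\times M^{-3}\mathbb Z^d$. Within an epoch, $G=G_i(x)$ depends only on $i$ and $x$. Each rounding has error at most $\sqrt d/(2M^2)$. Therefore

$$\|G_i(x)-V_i(x)\|\le\frac1M,\quad \|G_i(x)\|\le4,\quad\text{where } V_i(x)=g(\tilde x)+\tfrac54\big(g_i(x)-g_i(\tilde x)\big). \tag{3}$$

Ordinary SVRG has $1$ in place of $5/4$. The larger factor compensates for the unequal update probabilities.

### 2.2 Convergence Rates

Fix an epoch, condition on its snapshot $\tilde x$, and write $K=K_s$, $A=A_s$ and $z_0=(\tilde x,0)$. Let $Z=(x,w)$ be the state when the epoch ends, and let $\nu$ be its probability mass function. Independently of $Z$, draw a uniform index $i$ and a geometric variable $J$ of mean $M$. Put

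$$G=G_i(x),\qquad t=\frac{\langle w,G\rangle}{800},\qquad m=1+\kappa(t),$$

$$Z^+=\Big(x+\frac{\gamma w}M,\ w\Big),\qquad Z'=\Big(x,\ w-\frac{JG}M\Big).$$

The analysis of an epoch rests on one identity.

**Lemma 2.1 (Balance).** All moments of $Z$ are finite. For every $\nu$-integrable $\varphi$,

$$\frac{\mathbb E\varphi(Z)-\varphi(z_0)}K=M\,\mathbb E\big[\varphi(Z^+)-\varphi(Z)\big]+\frac12\,\mathbb E\big[m\,(\varphi(Z')-\varphi(Z))\big], \tag{4}$$

and all the terms are finite. Moreover,

$$\mathbb E\|w\|\le4K,\qquad \mathbb E\|x-\tilde x\|\le4A,\qquad H:=-\mathbb E\ln\nu(Z)\le12d\ell.$$

The next lemma is the main step. The dimension enters through the entropy $H$.

**Lemma 2.2 (Bounding the energy).** With $\Theta=28800\,\ell$,

$$\mathbb E\big[h(x)+\gamma\|w\|^2\big]\le h(\tilde x)+\gamma\Theta(H+2)\le h(\tilde x)+\tfrac38\eta.$$

We measure progress by

$$\Delta(x)=h(x)-h(u),\qquad \Gamma(x)=\langle g(x),x-u\rangle,\qquad \Lambda=\tfrac83\Delta+\tfrac89\Gamma.$$

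By convexity, $0\le\Delta\le\Gamma$. The following lemma replaces the variance bound of SVRG and needs no smoothness.

**Lemma 2.3.** For every point $x$ and all $m_1,\dots,m_N\in[\frac89,\frac{10}9]$,

$$\frac1N\sum_i m_i\langle V_i(x),x-u\rangle\ge\tfrac89\Gamma(x)-\tfrac12\big(\Gamma(\tilde x)-\Delta(\tilde x)\big).$$

**Corollary 2.4.** The endpoint $x$ of the epoch satisfies

$$\mathbb E\Lambda(x)+\frac{\mathbb E\|x-u\|^2}A\le\frac34\Lambda(\tilde x)+\frac{\|\tilde x-u\|^2}A+\eta+\frac2M\mathbb E\|x-u\|.$$

**Theorem 2.5 (Convergence rate).** Under Assumption 1.1, for $1\le s\le S$,

$$\mathbb EP(y_s)-P(x_*)\le\frac92LD\Big(\frac34\Big)^s+\frac\epsilon2.$$

In particular, $\mathbb EP(y_S)-P(x_*)\le\epsilon$. Algorithm 1 makes $S=O(\log(2\rho))$ full passes, and its expected number of subgradient queries is

$$Q=O\big(N\log(2\rho)+\sqrt d\,\rho\log(2d\rho)\big).$$

It stores $O(1)$ vectors in $\mathbb R^d$. Per query it uses $O(d)$ arithmetic operations, one envelope step, and $O(1)$ scalar random draws, exponentials and logarithms.

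Truncation and repetition give worst-case bounds on queries and memory.

**Theorem 2.6.** Suppose in addition that a query returns the value $f_i(x)$, and let $\delta\in(0,1/2]$. There is an algorithm whose output $y$ satisfies $P(y)-P(x_*)\le\epsilon$ with probability at least $1-\delta$. It always makes $O(Q\log(1/\delta))$ queries and uses

$$O\big(d\log(2Nd\rho)+\log\log(4/\delta)\big)$$

bits of memory.

### 2.3 Remarks

Taking $N=1$, $\delta=1/3$ and $R$ the indicator of a ball gives the following.

**Corollary 2.7.** Let $\rho\ge\sqrt d$. A convex $L$-Lipschitz function on $\mathbb R^d$ can be minimized over a ball of radius $D$ to error $\epsilon$, with probability at least $2/3$, using $O(\sqrt d\,\rho\log(2\rho))$ first-order queries and $O(d\log(2\rho))$ bits.

This memory is of optimal order, since $\Omega(d\log\rho)$ bits are needed to represent the answer (Woodworth and Srebro, 2019).

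No growth condition is needed above, but restarting exploits one when it holds.

**Corollary 2.8.** In the setting of Theorem 2.6, suppose that $P(x)-P(x_*)\ge\mu\operatorname{dist}(x,\arg\min P)^p$ for all $x$, with known $\mu>0$ and $p\ge1$. Then

$$\tilde O\Big(N+\sqrt d\,\big(1+L\mu^{-1/p}\epsilon^{1/p-1}\big)\Big)$$

queries and $O(1)$ stored vectors suffice for error $\epsilon$ with probability at least $1-\delta$.

For $p=2$ the leading term is $\sqrt d\,L/\sqrt{\mu\epsilon}$, against $L^2/(\mu\epsilon)$ for the subgradient method. For $p=1$ it is $\sqrt d\,L/\mu$, against $(L/\mu)^2$.

**The power of $d$.** Garg et al. (2021) exhibit convex $L$-Lipschitz functions in dimension $d=O(\rho^2)$ whose minimization over a ball of radius $D$ takes $\Omega(\rho^2)$ queries for every bounded-error randomized algorithm. So no bound $\tilde O(N+d^a\rho)$ with $a<1/2$ can hold, whatever the memory.

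**The theorem of Huang (2018).** The step sizes in that paper are proportional to $8^{-s}$, and the epoch lengths to $2^s$. When $R=0$, the total distance traveled is therefore bounded independently of the position of the minimizer. Its Theorem 2.6 thus fails on $f_i(x)=|x-c|$ for large $c$. The explicit bound in its Corollary 2.9 cannot be attained by any algorithm. With smoothing radius $Dd^{-1/4}$, one smoothing sample and initial epoch length one, it would give $\tilde O(N+d^{1/4}\rho)$ queries.

## 3 Applications

**Ranking.** Given $N$ pairs $(a_i,b_i)$ with $\|a_i-b_i\|\le L$, take $f_i(x)=\max\{0,1-\langle x,a_i-b_i\rangle\}$ and $R(x)=\lambda\|x\|^2$. For $\epsilon\le L^2/\lambda$, Corollary 2.8 gives

$$\tilde O\big(Nd+d^{3/2}L/\sqrt{\lambda\epsilon}\big)$$

arithmetic operations. Accelerated dual coordinate ascent has the bound $\tilde O(Nd+\sqrt N\,dL/\sqrt{\lambda\epsilon})$ and stores $N$ dual variables (Shalev-Shwartz and Zhang, 2016). We replace $\sqrt N$ by $\sqrt d$ and keep $O(d)$ numbers besides the read-only data.

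**Metric learning.** Here the variable is an $n\times n$ positive semidefinite matrix of bounded trace, so $d=\Theta(n^2)$. A cutting-plane method stores $\Omega(n^4)$ numbers. Algorithm 1 stores $O(n^2)$ numbers and uses $\tilde O(N+n\rho)$ subgradients and projections.

## 4 Conclusion

Nonsmooth convex finite sums can be minimized with $\tilde O(N+\sqrt d/\epsilon)$ subgradients, using the same order of storage and work per query as the subgradient method. The result is theoretical: the constants are large, and we report no experiments. We have not shown that $\sqrt d/\epsilon$ is optimal among linear-memory methods when $\epsilon\ll d^{-1/2}$. We do not know whether $\mathrm{poly}(d)\,\epsilon^{-c}$ queries suffice in linear memory for some $c<1$.

## References

- Allen-Zhu, Z. (2017). Katyusha: the first direct acceleration of stochastic gradient methods. *STOC*.
- Allen-Zhu, Z. and Yuan, Y. (2016). Improved SVRG for non-strongly-convex or sum-of-non-convex objectives. *ICML*.
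- Bierkens, J., Fearnhead, P. and Roberts, G. (2019). The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*
- Blanchard, M. (2024). Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. *FOCS*.
- Blanchard, M., Zhang, J. and Jaillet, P. (2023). Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096.
- Bouchard-Côté, A., Vollmer, S. and Doucet, A. (2018). The bouncy particle sampler. *JASA*.
- Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S. and Ye, G. (2022). Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.
- Duchi, J., Bartlett, P. and Wainwright, M. (2012). Randomized smoothing for stochastic optimization. *SIAM J. Optim.*
- Even, M. et al. (2021). A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. *NeurIPS*.
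- Fu, Q. and Wibisono, A. (2025). Hamiltonian descent algorithms for optimization: accelerated rates via randomized integration time. arXiv preprint.
- Garg, A., Kothari, R., Netrapalli, P. and Sherif, S. (2021). No quantum speedup over gradient descent for non-smooth convex optimization. *ITCS*.
- Huang, W. (2018). Randomized smoothing SVRG for large-scale nonsmooth convex optimization. arXiv:1805.05189.
- Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*.
- Lee, Y. T., Sidford, A. and Wong, S. C. (2015). A faster cutting plane method and its implications for combinatorial and convex optimization. arXiv:1508.04874.
- Marsden, A., Sharan, V., Sidford, A. and Valiant, G. (2022). Efficient convex optimization requires superlinear memory. *COLT*.
- Monmarché, P., Rousset, M. and Zitt, P.-A. (2023). Exact targeting of Gibbs distributions using velocity-jump processes. *Stoch. PDE: Anal. Comp.*
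- Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Math. Program.*
- Polyak, B. (1964). Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*
- Seifert, U. (2005). Entropy production along a stochastic trajectory and an integral fluctuation theorem. *Phys. Rev. Lett.*
- Shalev-Shwartz, S. and Zhang, T. (2016). Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. *Math. Program.*
- Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.
- Woodworth, B. and Srebro, N. (2019). Open problem: the oracle complexity of convex optimization with limited memory. arXiv:1907.00762.

## Supplementary Material

### A. Proof of Lemma 2.1

Draw the variables $I_n,J_n$ for all iterations in advance. The number $T$ of iterations is independent of them, with $\mathbb P(T=n)=\frac1K(1-\frac1K)^{n-1}$. By (3),

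$$\|w\|\le4\sum_{n\le T}\frac{J_n}M,\qquad \|x-\tilde x\|\le4\gamma\Big(\sum_{n\le T}\frac{I_n}M\Big)\Big(\sum_{n\le T}\frac{J_n}M\Big).$$

So all moments are finite.

Let $\bar\mu_n$ and $\mu_n$ be the sub-probability laws of the state just before and just after the $n$-th execution of step (a), on the event $T\ge n$. Then $\nu=\frac1K\sum_n\mu_n$. Likewise, $\bar\nu=\frac1K\sum_n\bar\mu_n$ is the law of the state $\bar Z$ just before the last execution of (a).

Let $\varphi$ be bounded. We have $\mathbb P(I=0)=1/(M+1)$, and given $I\ge1$ the variable $I-1$ has the law of $I$. Therefore

$$(M+1)\,\mathbb E\varphi(Z)=\mathbb E\varphi(\bar Z)+M\,\mathbb E\varphi(Z^+). \tag{5}$$

Steps (b) and (c) map $\mu_n$ to $\bar\mu_{n+1}$, and $\bar\mu_1$ is the point mass at $z_0$. Summing over $n$ gives

$$\mathbb E\varphi(\bar Z)=\frac{\varphi(z_0)}K+\Big(1-\frac1K\Big)\mathbb E\varphi(Z)+\frac12\mathbb E\big[m(\varphi(Z')-\varphi(Z))\big].$$

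Together with (5), this is (4).

For the indicator of a point $z$, (4) reads

$$\Big(M+\frac1K\Big)\nu(z)+\frac12\mathbb E[m\mathbf 1_{Z=z}]=\frac{\mathbf 1_{z=z_0}}K+M\,\mathbb P(Z^+=z)+\frac12\mathbb E[m\mathbf 1_{Z'=z}].$$

Since $\frac89\le m\le\frac{10}9$, the point mass at $z_0$ and the laws of $Z^+$ and $Z'$ are bounded by constant multiples of $\nu$. By (5), so is $\bar\nu$. Hence (4) and (5) extend to all $\nu$-integrable $\varphi$.

Taking $\varphi=\|w\|$ in (4) gives $\mathbb E\|w\|\le4K$. Taking $\varphi=\|x-\tilde x\|$ gives $\mathbb E\|x-\tilde x\|\le\gamma K\,\mathbb E\|w\|\le4A$.

The state is determined by the $2d$ integer coordinates of $M^4(x-\tilde x)/\gamma$ and $M^3w$. Since $K^2\le M$, each has mean absolute value at most $B=4M^5$. By Gibbs' inequality, each has entropy at most

$$1+\ln\sum_{n\in\mathbb Z}e^{-|n|/B}\le1+\ln(1+2B)\le6\ell.$$

Subadditivity of entropy gives $H\le12d\ell$. ∎

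### B. Proof of Lemma 2.2

Put $\alpha=\|G\|^2/800\le1/50$ and $t'=t-(J+1)\alpha/M$. Write $\mathbb E_J$ for the expectation over $J$ alone. For $j\ge1$ we have $\mathbb P(J\ge j)=M\,\mathbb P(J+1=j)$. So, for any function $\chi$ of at most linear growth,

$$\mathbb E_J\,\frac1M\sum_{j=1}^J\chi\Big(t-\frac{j\alpha}M\Big)=\mathbb E_J\,\chi(t'). \tag{6}$$

Define $\psi(t)=\ln(1+e^t/M^2)$ and $b(t)=\psi(t)-\psi(-t)$. A direct computation gives $18\ell\,\kappa(t)=t-b(t)$, that is,

$$\tfrac12\Theta\,\kappa(t)=800\,(t-b(t)). \tag{7}$$

We apply (4) to three functions and add the results.

**Step 1: kinetic energy.** For $j\ge1$,

$$\Big\|w-\frac{jG}M\Big\|^2-\Big\|w-\frac{(j-1)G}M\Big\|^2\le-\frac2M\Big\langle w-\frac{jG}M,\,G\Big\rangle=-\frac{1600}M\Big(t-\frac{j\alpha}M\Big).$$

Sum over $j\le J$, and use (6) and then (4) with $\varphi=\|w\|^2$:

$$\frac{\mathbb E\|w\|^2}K\le-800\,\mathbb E[m\,t']. \tag{8}$$

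**Step 2: potential energy.** Let

$$U(x)=h(x)+\tfrac14\big(h(x)-h(\tilde x)-\langle g(\tilde x),x-\tilde x\rangle\big).$$

Then $U$ is convex, $U\ge h$ and $U(\tilde x)=h(\tilde x)$. The vector

$$V(x)=\frac1N\sum_iV_i(x)=\tfrac54g(x)-\tfrac14g(\tilde x)$$

is a subgradient of $U$ at $x$, of norm at most $3/2$. Set $Y(x,w)=\langle V(x),w\rangle$. Convexity gives

$$M\big(U(x+\gamma w/M)-U(x)\big)\le\gamma\,Y(Z^+).$$

The states $Z$ and $\bar Z$ have the same momentum, so (5) gives

$$\mathbb EY(Z^+)-\mathbb EY(Z)=\frac{\mathbb EY(Z)-\mathbb EY(\bar Z)}M\le\frac{3\,\mathbb E\|w\|}M.$$

By (3), $\mathbb EY(Z)\le800\,\mathbb Et+\mathbb E\|w\|/M$. Now (4) with $\varphi=U$, together with $\mathbb E\|w\|\le4K$, yields

$$\frac{\mathbb Eh(x)-h(\tilde x)}{\gamma K}\le800\,\mathbb Et+\frac{16K}M. \tag{9}$$

**Step 3: entropy.** Take $\varphi=\ln\nu$, which is integrable by Lemma 2.1. Since $\nu(z_0)\le1$, the left side of (4) is at least $-H/K$. The map $Z\mapsto Z^+$ is injective, so

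$$\mathbb E\ln\frac{\nu(Z^+)}{\nu(Z)}\le\mathbb E\frac{\nu(Z^+)}{\nu(Z)}-1\le0.$$

For the last term of (4), define the positive weight

$$c=\prod_{j=1}^J\Big(1-\frac{\kappa(t-j\alpha/M)}M\Big).$$

We claim that

$$\mathbb E\Big[m\,c\,\frac{\nu(Z')}{\nu(Z)}\Big]\le1. \tag{10}$$

Fix $i$, and write the expectation as a sum over the value $n$ of $J$ and over $(x,w)$. The factor $\nu(x,w)$ cancels, and extending the sum to all of $\mathcal L$ can only increase it. Substitute $w'=w-nG_i(x)/M$. This is a bijection of the momentum lattice, because $G_i(x)$ does not depend on $w$. Put

$$t_k=\frac{\langle w',G_i(x)\rangle}{800}+\frac{k\alpha}M,\qquad q_k=\frac{1+\kappa(t_k)}{M+1}\in(0,1).$$

Then $t=t_n$, and the coefficient of $\nu(x,w')$ is

$$\sum_{n\ge0}\frac{1+\kappa(t_n)}{M+1}\prod_{k=0}^{n-1}\frac M{M+1}\Big(1-\frac{\kappa(t_k)}M\Big)=\sum_{n\ge0}q_n\prod_{k=0}^{n-1}(1-q_k)\le1.$$

Summing over $(x,w')$ and averaging over $i$ proves (10).

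Next, $-\ln(1-a)\le a+a^2$ for $|a|\le1/2$. With (6), this gives $\mathbb E_J[-\ln c]\le\mathbb E_J\kappa(t')+1/M$. Apply the inequality $\ln r\le cr-1-\ln c$ to $r=\nu(Z')/\nu(Z)$, and use (10) and $1-\mathbb Em=-\mathbb E\kappa(t)$:

$$\mathbb E\Big[m\ln\frac{\nu(Z')}{\nu(Z)}\Big]\le\mathbb E\big[-\kappa(t)+m\,\kappa(t')\big]+\frac2M.$$

Insert these bounds into (4), multiply by $\Theta$ and use (7):

$$-\frac{\Theta H}K\le800\,\mathbb E\big[-t+b(t)+m\,t'-m\,b(t')\big]+\frac\Theta M. \tag{11}$$

**Step 4: the remainder.** We show that, for every value of $(Z,i)$,

$$b(t)-m\,\mathbb E_Jb(t')\le\frac2M. \tag{12}$$

Let $\tau=t-t'=(J+1)\alpha/M\ge0$. Then

$$\mathbb E_Je^{-\tau}\ge1-2\alpha\ge\frac{24}{25},\qquad \mathbb E_Je^{\tau}=\frac1{(M+1)e^{-\alpha/M}-M}\le\frac1{1-2\alpha}\le\frac{25}{24}.$$

Since $0\le\psi'\le\psi$, we have $\psi(t')\ge e^{-\tau}\psi(t)$ and $\psi(-t')\le e^\tau\psi(-t)$. So the left side of (12) is at most

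$$\psi(t)\Big(1-\frac{24}{25}m\Big)+\psi(-t)\Big(\frac{25}{24}m-1\Big).$$

Both brackets are at most $1$. We have $\psi(\ell)\le1/M$. We also have $\kappa(\ell)\ge1/24$, because $\frac{1+M^3}{M^2+M}\ge M-1\ge M^{3/4}$.

If $t\ge\ell$, then $m\ge25/24$ and the first term is nonpositive. Otherwise that term is at most $\psi(\ell)$. If $t\le-\ell$, then $m\le23/24$ and the second term is nonpositive. Otherwise that term is at most $\psi(\ell)$. This proves (12).

**Step 5: conclusion.** Add (8), (9) and (11). The terms in $t$ and $mt'$ cancel. By (12) and $K^2\le M$,

$$\mathbb E\|w\|^2+\frac{\mathbb Eh(x)-h(\tilde x)}\gamma-\Theta H\le\frac{K(1600+\Theta+16K)}M\le2\Theta.$$

Finally, $\gamma\Theta(H+2)\le28800\cdot13\,\gamma d\ell^2\le\frac38\eta$. ∎

### C. Proof of Lemma 2.3

Let $a_i=\langle g_i(x)-g_i(\tilde x),x-u\rangle$. Convexity, used twice, gives

$$\langle g_i(x),x-u\rangle\ge h_i(x)-h_i(u)\ge h_i(\tilde x)+\langle g_i(\tilde x),x-\tilde x\rangle-h_i(u).$$

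Hence $a_i\ge-B_i$, where

$$B_i=h_i(u)-h_i(\tilde x)-\langle g_i(\tilde x),u-\tilde x\rangle\ge0.$$

The average of the $B_i$ is $\Gamma(\tilde x)-\Delta(\tilde x)$. Let $\bar a$ be the average of the $a_i$, and $\hat a$ the average of the $|a_i|$. Then

$$\hat a-\bar a\le2\big(\Gamma(\tilde x)-\Delta(\tilde x)\big).$$

We have $\langle V_i(x),x-u\rangle=\Gamma(x)-\bar a+\frac54a_i$. These numbers have average $\Gamma(x)+\frac14\bar a$, and their absolute values have average at most $\Gamma(x)+\frac94\hat a$. Since $|m_i-1|\le1/9$, the weighted average is at least

$$\Gamma(x)+\tfrac14\bar a-\tfrac19\big(\Gamma(x)+\tfrac94\hat a\big)=\tfrac89\Gamma(x)-\tfrac14(\hat a-\bar a).$$

The bound on $\hat a-\bar a$ completes the proof. ∎

### D. Proof of Corollary 2.4

Apply (4) to $\|x-u\|^2$ and to $\langle w,x-u\rangle$:

$$\frac{\mathbb E\|x-u\|^2-\|\tilde x-u\|^2}K=2\gamma\,\mathbb E\langle w,x-u\rangle+\frac{\gamma^2}M\mathbb E\|w\|^2,$$

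$$\frac{\mathbb E\langle w,x-u\rangle}K=\gamma\,\mathbb E\|w\|^2-\frac12\mathbb E\big[m\langle G,x-u\rangle\big].$$

Eliminate $\mathbb E\langle w,x-u\rangle$ and use $A=\gamma K^2$. This gives a discrete form of the virial identity of mechanics:

$$\mathbb E\big[m\langle G,x-u\rangle\big]+\frac{\mathbb E\|x-u\|^2-\|\tilde x-u\|^2}A=\Big(2+\frac1{KM}\Big)\gamma\,\mathbb E\|w\|^2.$$

The right side is at most $\frac83\gamma\,\mathbb E\|w\|^2$. By Lemma 2.2, this is at most $\frac83(\Delta(\tilde x)-\mathbb E\Delta(x))+\eta$. By (3) and Lemma 2.3, applied conditionally on $Z$,

$$\mathbb E\big[m\langle G,x-u\rangle\big]\ge\tfrac89\mathbb E\Gamma(x)-\tfrac12\big(\Gamma(\tilde x)-\Delta(\tilde x)\big)-\tfrac2M\mathbb E\|x-u\|.$$

The result follows because $\Delta\le\Gamma$ implies

$$\tfrac83\Delta+\tfrac12(\Gamma-\Delta)\le2\Delta+\tfrac23\Gamma=\tfrac34\Lambda.\qquad∎$$

### E. Proof of Theorem 2.5

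We have $\sum_{j\le s}A_j\le4A_s$. Lemma 2.1 therefore gives $\mathbb E\|\tilde x_s-u\|\le1+16A_S\le23/\eta$. So the last term in Corollary 2.4 has expectation at most $\eta/4$.

Let $E_s=\mathbb E\big[A_s\Lambda(\tilde x_s)+\|\tilde x_s-u\|^2\big]$. Since $\frac34A_s=A_{s-1}$, Corollary 2.4 gives

$$E_s\le E_{s-1}+\tfrac54\eta A_s.$$

Also $\Delta(0)\le\Gamma(0)\le1$, so $E_0\le5$. Thus $E_s\le5+5\eta A_s$. Since $\Lambda\ge\frac{32}9\Delta$,

$$\mathbb E\Delta(\tilde x_s)\le\tfrac32\big((3/4)^s+\eta\big). \tag{13}$$

By (2), $P(y_s)-P(x_*)\le3LD\,\Delta(\tilde x_s)$. This proves the error bounds, since $\eta=\epsilon/(9LD)$ and $(3/4)^S\le\eta$.

Epoch $s$ makes $N+2K_s$ queries in expectation, and

$$\sum_{s\le S}K_s\le7.5\,K_S=O(\sqrt d\,\ell/\eta),\qquad \ell=O(\log(2d\rho)).$$

The vectors $g_i(\tilde x)$ are queried again when needed, so they are never stored. The claims on storage and arithmetic follow from the statement of the algorithm. ∎

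### F. Proof of Theorem 2.6

Run Algorithm 1 with target $\epsilon/8$. Abort the run and return the point $0$ if it would exceed $T_0=8\sum_sK_s\le60\sqrt M$ inner iterations, or if a geometric draw exceeds $M^2$.

By Markov's inequality, the first event has probability at most $1/8$. The second occurs within $T_0$ iterations with probability at most $2T_0/M\le1/8$. By (13), the untruncated run has $3LD\,\Delta(\tilde x_S)>\epsilon/2$ with probability at most $1/4$. So a truncated run returns a point with $3LD\,\Delta\le\epsilon/2$ with probability at least $1/2$.

In a truncated run, $\|w\|\le4MT_0$ and $\|x\|\le4\gamma M^2T_0^2$. Each lattice coordinate of $x$, $\tilde x$ and $w$ therefore takes $O(\log M)$ bits. The sum $N\hat g$ and one rounded subgradient take $O(d\log(NM))$ bits. The index and the counters take $O(\log(NM))$ bits.

Make $\lceil\log_2(1/\delta)\rceil$ independent runs. After each one, use $N$ queries to evaluate $3LD\,(h(x)-h(0))$ at its output $x$, with another $N$ queries at $0$. Each difference $h_i(x)-h_i(0)$ is bounded by $\|x\|$. So accuracy $\epsilon/4$ needs only $O(\log(NM))$ bits, accumulating the rounded values modulo a sufficiently large power of two. Keep the best point so far.

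With probability at least $1-\delta$ some run succeeds, and then the retained point $x$ has $3LD\,\Delta(x)\le\epsilon$. Output $y(x^\phi+Dx)$ and apply (2). ∎

### G. Proof of Corollary 2.8

By (2), the point $y(x^\phi)$ has error at most $\epsilon_0=3LD$. Let $\epsilon_j=2^{-j}\epsilon_0$ and $n=\lceil\log_2(\epsilon_0/\epsilon)\rceil$. A point of error at most $\epsilon_j$ lies within

$$D_j=\max\big\{(\epsilon_j/\mu)^{1/p},\ \epsilon_j/(2L)\big\}$$

of a minimizer. For $j=0,\dots,n-1$, apply Theorem 2.6 from the current point with radius $D_j$, target $\epsilon_{j+1}$ and failure probability $\delta/n$. Since $\epsilon_j\ge\epsilon$ and $p\ge1$, each call has

$$1\le\frac{LD_j}{\epsilon_{j+1}}\le1+2L\mu^{-1/p}\epsilon^{1/p-1}.$$

Summing the costs and taking a union bound completes the proof. ∎
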